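# How Many Tubes Does Tensor Matched Subspace Detection Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal in $\mathbb R^{n_1\times1\times n_3}$ either lies in a known $r$-dimensional t-product subspace, or differs from every member of that subspace in an $\varepsilon$ fraction of its tubes. We ask how many tubes must be read to tell which, when $\varepsilon n_3$ is large. Under uniform sampling the worst-case answer is $\Theta(r\varepsilon^{-1}n_3^{r/(r+1)})$, and no independent sampling scheme improves the exponent. A correlated, non-adaptive design needs only $O(r\varepsilon^{-1}(\varepsilon n_3)^{r/(2r+1)})$ tubes. This is optimal among all adaptive detectors up to a factor of order $\sqrt{1+\ln(\varepsilon n_3)/r}$. The upper bounds assume nothing about coherence and tolerate noise, while both exponents are already necessary at coherence one. For $r=1$ the two rates are $n_3^{1/2}$ and $n_3^{1/3}$.

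**Index Terms**

Tensor subspace detection, tubal-sampling, t-product, sample complexity, property testing, L-product.

## I. INTRODUCTION

A matched subspace detector decides whether a signal belongs to a known subspace [2]. For an incoherent subspace of vectors, this can be done from slightly more entries than its dimension [3]. Li, Liu and Sun [1] posed the problem for the t-product [4], including the case in which each sample is a whole tube.

In the Fourier domain, a tensor subspace is a family of $n_3$ unrelated subspaces, and one tube reveals one coordinate of each. The coherence used in [1] only controls their average behavior. Remark 1 shows that the $O(r\ln(rn_3))$ tube count in Theorem 1 of the original version of [1] is false in general. The revised version has an extra factor $n_3$ in its error terms, so its guarantee requires at least order $rn_3$ tubes. That many tubes, suitably chosen, determine a member of the subspace completely.

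Two questions remain.

- Can detection always be done with far fewer tubes than reconstruction?
- The subspace is known in advance. How much can be gained by using it to choose the tubes?

We answer both for signals that are far from the subspace in many tubes. Some such condition is necessary (Remark 1), and it follows from an incoherence assumption (Remark 2).

The closest general results come from property testing. Testers for LP-type problems [8] use a number of constraints proportional to the dimension, which here is $O(rn_3/\varepsilon)$. The hypergraph birthday lemma of [9], see also [10], [11], gives $O_r(n_1^{r/(r+1)}/\varepsilon)$ tubes, which grows with $n_1$. Theorem 1 combines these two ideas into a sharp bound free of $n_1$.

The main contribution is the exponent $r/(2r+1)$ in Theorems 2 and 3. It cannot be reached by independent sampling, such as the leverage-score sampling used for t-product regression [6], [7]. For $r=1$, our rate has the same form as Yoshida's bound for testing monotonicity on a directed acyclic graph in terms of its number of edges [12]. There the parameter counts constraints. Here a single frequency may impose $\binom{n_1}{r+1}$ constraints.

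Several tools are borrowed: the sampling lemma of [13], used for matrix rows in [14]; maximum-volume bases [15]; comparison of a random set with a planted one [16]; and random constructions without small dense subgraphs [17].

Section II fixes notation. Section III states the problem and proves the main theorems. Section IV gives the tests with and without noise, and Section V treats other transforms. The lemmas are proved in the Appendix.

## II. NOTATIONS AND PRELIMINARIES

We write $[n]=\{1,\dots,n\}$, and $C$ denotes a sufficiently large absolute constant. The $i$th tube of $\mathcal V\in\mathbb R^{n_1\times1\times n_3}$ is $\mathcal V(i,1,:)$. For $\Omega\subset[n_1]$, $\mathcal V_\Omega$ consists of the tubes indexed by $\Omega$.

**Frequency domain.** Apply the unnormalized discrete Fourier transform to all tubes. The $k$th frontal slices of the transforms of $\mathcal V$ and of $\mathcal U\in\mathbb R^{n_1\times r\times n_3}$ are denoted by $v_k$ and $U_k$. The t-product $*$ is slicewise matrix multiplication in this domain, and

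$$\|\mathcal V(i,1,:)\|_2^2=\frac1{n_3}\sum_k|v_k(i)|^2.\tag{1}$$

Two distinct frequencies $k$ and $n_3+2-k$ form a *conjugate pair*. For $n_3\ge6$ there are at least $n_3/3$ such pairs. Real slices that agree on each pair define a real tensor.

**Definition 1** (Tensor subspace and coherence [1]). Suppose that every $U_k$ has rank $r$, and let $S_k\subset\mathbb C^{n_1}$ be its range. The $r$-dimensional subspace $\mathcal S=\{\mathcal U*\mathcal C\}$ consists of the real $\mathcal V$ with $v_k\in S_k$ for all $k$. The leverage $\ell_k(i)$ is the $i$th diagonal entry of the orthogonal projection onto $S_k$. The coherence is

$$\mu(\mathcal S)=\frac{n_1}{r}\max_i\frac1{n_3}\sum_k\ell_k(i)\ \ge 1.$$

**Definition 2** (Sampled residuals). Put

$$e_k(\Omega)=\min_{x\in S_k}\max_{i\in\Omega}|v_k(i)-x(i)|,\qquad T(\mathcal V_\Omega)=\max_k e_k(\Omega),$$

with $e_k(\emptyset)=0$. The statistic $T$ is nondecreasing in $\Omega$. The residual energy of [1] is $t(\mathcal V_\Omega)=\min_{\mathcal X\in\mathcal S}\|\mathcal V_\Omega-\mathcal X_\Omega\|_F^2$. Both statistics vanish on $\mathcal S$, and (1) gives $t\ge T^2/n_3$.

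**Definition 3** (Covering). A set $B\subset[n_1]$ *covers* $i$ at frequency $k$ if $U_k(i,:)=\sum_{b\in B}\alpha_bU_k(b,:)$ with all $|\alpha_b|\le1$.

**Maximum-volume bases.** Let $(i_a)_{a\in A}$ be a list of indices with a finite label set $A$. Consider the subsets of $A$ whose rows $U_k(i_a,:)$ form a basis for the span of all listed rows. Let $\beta_k(A)$ be the one with the largest Gram determinant, with ties broken by a fixed order on label sets. It has two properties.

- **(P1)** The indices labeled by $\beta_k(A)$ cover every $i_a$, $a\in A$. Indeed, exchanging a basis row $b$ for $i_a$ multiplies the Gram determinant by $|\alpha_b|^2$.
- **(P2)** If $a\notin\beta_k(A)$, then $\beta_k(A\setminus\{a\})=\beta_k(A)$.

## III. PROBLEM STATEMENT AND MAIN THEOREMS

### A. Problem Statement

**Definition 4.** Let $0<\varepsilon\le1$ and $\tau\ge0$. A signal $\mathcal V$ is *$(\varepsilon,\tau)$-far* from $\mathcal S$ if, for every $\mathcal X\in\mathcal S$, at least $\varepsilon n_1$ tubes of $\mathcal V-\mathcal X$ have norm greater than $\tau$.

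A detector knows $\mathcal S$ and reads tubes of $\mathcal V$. It is *reliable* if it accepts each member of $\mathcal S$, and rejects each $(\varepsilon,\tau)$-far signal, with probability at least $2/3$. It is *adaptive* if its choice of tubes may depend on values already read.

**Remark 1** (A flat residual is not enough). Let $r=1$ and $n_1=n=\lfloor n_3/3\rfloor\ge2$, and let $\mathbf e_a$ be the standard basis vectors. On the $a$th conjugate pair, $a\in[n]$, let $S_k$ be spanned by $\mathbf 1-n\mathbf e_a$. At all other frequencies, let it be spanned by $\mathbf 1$. By symmetry, $\mu(\mathcal S)=1$.

Let $\mathcal V^a$ have slice $\mathbf e_a$ on the $a$th pair and zero elsewhere. Its component orthogonal to $\mathcal S$ has slice $\mathbf 1/n$ on that pair, so all tubes of this component have equal energy. Yet $\mathcal V^a$ has only one nonzero tube. Distinguishing every $\mathcal V^a$ from zero with probability $2/3$ therefore takes at least $n/3$ tubes.

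This contradicts Theorem 1 of the original version of [1]. The proof of its Lemma 3 bounds the spectral norm of a horizontal slice by its Frobenius norm, although the former can be $\sqrt{n_3}$ times larger.

**Remark 2** (Incoherence implies distance). Suppose $[\mathcal U,\mathcal V]$ spans an $(r+1)$-dimensional subspace $\mathcal S'$ in the sense of Definition 1. Let $\mathcal X\in\mathcal S$, and let $I$ index the nonzero tubes of $\mathcal V-\mathcal X$. Each $S'_k$ contains a nonzero vector supported on $I$, so its leverages on $I$ sum to at least one. Averaging over $k$ shows that $\mathcal V$ is $(\varepsilon,0)$-far with $\varepsilon=1/((r+1)\mu(\mathcal S'))$.

Throughout, let $0<\delta<1$ and $\eta=\tau/(2r+1)$. We call $\Omega$ *revealing* if $T(\mathcal V_\Omega)>\eta$. For $K\subset[n_3]$, define

$$\Delta(K)=\min_{x_k\in S_k,\ k\in K}\ \frac1{n_1}\big|\{i:|v_k(i)-x_k(i)|>\tau\text{ for some }k\in K\}\big|.$$

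If $\mathcal V$ is $(\varepsilon,\tau)$-far, then

$$\Delta([n_3])\ge\varepsilon.\tag{2}$$

To see this, note that any $x_k\in S_k$ are the slices of a complex tensor whose real part lies in $\mathcal S$. Taking the real part does not increase any tube distance to $\mathcal V$, so (2) follows from (1).

### B. Main Theorem under Uniform Sampling

**Theorem 1.** Let $\mathcal V$ be $(\varepsilon,\tau)$-far from $\mathcal S$. Let $\Omega$ be obtained from

$$m\ge C\,\frac r\varepsilon\,n_3^{r/(r+1)}\ln\frac2\delta$$

independent uniform draws. Then $T(\mathcal V_\Omega)>\tau/(2r+1)$ with probability at least $1-\delta$.

*Proof:* We use two lemmas.

**Lemma 1.** Suppose $|B|\le r$ and $B$ covers $i$ at frequency $k$. If some $x\in S_k$ satisfies $|v_k-x|\le\eta$ on $B$ and $|v_k(i)-x(i)|>\tau$, then $B\cup\{i\}$ is revealing.

**Lemma 2.** Let $s\ge1$ be an integer, $|K|\le s$, and $\Delta(K)\ge\theta>0$. Then $m\ge330\,rs^{r/(r+1)}/\theta$ independent uniform draws give a revealing set with probability at least $2/5$.

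By (2), Lemma 2 applies with $K=[n_3]$, $s=n_3$ and $\theta=\varepsilon$. Splitting the draws into $\lceil3\ln(1/\delta)\rceil$ independent groups proves the theorem. ∎

### C. Main Theorem under Designed Sampling

**Theorem 2.** Let $\varepsilon n_3\ge1$. For every $r$-dimensional $\mathcal S$ there is a random set $\Omega$, with distribution depending only on $\mathcal S,\varepsilon,\delta$, such that always

$$|\Omega|\le C\,\frac r\varepsilon\,(\varepsilon n_3)^{r/(2r+1)}\ln\frac2\delta .$$

For every $\tau\ge0$ and every $(\varepsilon,\tau)$-far $\mathcal V$, it satisfies $T(\mathcal V_\Omega)>\tau/(2r+1)$ with probability at least $1-\delta$.

*Proof:* We use three further lemmas. The first provides a reference set, of which only a part will be read.

**Lemma 3.** For every $N\ge1$ there are $R\subset[n_1]$ with $|R|\le N$ and sets $B_k\subset R$, indexing independent rows of $U_k$, with the following property. The sets $D(i)=\{k:B_k\text{ does not cover }i\text{ at frequency }k\}$ satisfy

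$$\frac1{n_1}\sum_i|D(i)|\le\frac{rn_3}{N+1}.$$

**Lemma 4.** Let $F_1,\dots,F_{n_3}\subset[n_1]$, let $s\ge1$ be an integer, and let $\theta>0$. Suppose $|\bigcup_{k\notin K}F_k|\ge\theta n_1$ whenever $|K|\le s$. Then there are weights $0\le w_k\le\theta/s$ with $\sum_kw_k\ge\theta$ and

$$\Big|\bigcup_{k\in K}F_k\Big|\ge n_1\sum_{k\in K}w_k\quad\text{for every }K.\tag{3}$$

**Lemma 5.** Let $B_k\subset R$ have size at most $r$, and let $w_k\ge0$ have sum $w>0$. Put $W(A)=\sum_{k:B_k\subset A}w_k$. Let $A_0$ contain each element of $R$ independently with probability $p>0$, and independently let $\kappa=k$ with probability $w_k/w$. Then

$$\mathbb P\big[W(A_0\cup B_\kappa)\ge wp^r/2\big]\ge1/2.$$

The sets $B_k$ may overlap heavily, so $W(A_0)$ may usually be zero even though its mean is at least $wp^r$. Lemma 5 says that adding one random $B_\kappa$ removes this difficulty.

*The design.* Set

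$$q=\frac r\varepsilon(\varepsilon n_3)^{\frac r{2r+1}},\quad s=\Big\lceil(\varepsilon n_3)^{\frac{r+1}{2r+1}}\Big\rceil,\quad p=s^{-\frac1{r+1}},\quad N=\Big\lceil\frac{rs}\varepsilon\Big\rceil .$$

Fix $R$, $B_k$ and $D(i)$ from Lemma 3. Let $B_k^+$ be a maximum-volume basis among all rows of $U_k$, so that it covers every index. One *round* takes the union of four independent selections.

- **(a)** Take $\lceil660\,rs^{r/(r+1)}/\varepsilon\rceil$ uniform indices.
- **(b)** Take each element of $R$ with probability $p$.
- **(c)** Draw $\lceil n_3/s\rceil$ uniform frequencies $k$ and take their sets $B_k$.
- **(d)** Draw $\lceil4/\varepsilon\rceil$ uniform indices. For each drawn $i$, take $i$ and all $B_k\cup B_k^+$ with $k\in D(i)$.

We have $rs^{r/(r+1)}/\varepsilon\le2q$ and $rn_3/s\le q$, and also $r,1/\varepsilon\le q$. The mean of $|D(i)|$ is at most $\varepsilon n_3/s$. Hence the expected size of a round is at most $C_0q$ for an absolute constant $C_0$.

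*Success of a round.* Fix a far signal. If $e_k(B_k\cup B_k^+)\le\eta$, choose $x_k\in S_k$ attaining this residual. Otherwise, choose $x_k\in S_k$ equal to $v_k$ on $B_k$. Let $E_k=\{i:|v_k(i)-x_k(i)|>\tau\}$.

For $i\in E_k$, we have

$$B_k\cup B_k^+\cup\{i\}\ \text{ is revealing},\tag{4}$$

$$B_k\cup\{i\}\ \text{ is revealing if }k\notin D(i).\tag{5}$$

For (4), either $B_k\cup B_k^+$ is already revealing, or Lemma 1 applies to $B_k^+$. For (5), Lemma 1 applies to $B_k$ under either choice of $x_k$.

Let $F=\{i:i\in E_k\text{ for some }k\in D(i)\}$. There are three cases.

*Case 1: $\Delta(K)\ge\varepsilon/2$ for some $|K|\le s$.* By Lemma 2, selection (a) is revealing with probability at least $2/5$.

*Case 2: $|F|\ge\varepsilon n_1/4$.* Selection (d) draws a member of $F$ with probability at least $1-1/e$, and is then revealing by (4).

*Case 3: neither holds.* Let $|K|\le s$. Replace the $x_k$ with $k\in K$ by minimizers for $\Delta(K)$, and keep the others. By (2), $|\bigcup_{k\notin K}E_k|\ge\varepsilon n_1/2$. Thus the sets $F_k=E_k\setminus F$ satisfy Lemma 4 with $\theta=\varepsilon/4$. Let $w_k$ be the resulting weights and $w$ their sum. By (5), $B_k\cup\{i\}$ is revealing for every $i\in F_k$.

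For the analysis only, mark each frequency $k$ drawn in (c) with probability $sw_k/\theta$. Each draw is marked with probability at least $s/n_3$, so some draw is marked with probability at least $1-1/e$. Conditional on this, the first marked frequency $\kappa$ has law $w_k/w$, independently of (a) and (b).

By Lemma 5, with probability at least $(1-1/e)/2$, the union $A$ of (b) and (c) satisfies $W(A)\ge\varepsilon p^r/8$. By (3), at least this fraction of all indices $i$ makes $A\cup\{i\}$ revealing. Since $p^r=s^{-r/(r+1)}$, selection (a) misses these indices with probability at most $e^{-80}$.

In every case, a round succeeds with probability at least $0.3$. Discard a round, before reading it, if its size exceeds $10C_0q$. By Markov's inequality, the success probability remains at least $0.2$. Let $\Omega$ be the union of $\lceil5\ln(1/\delta)\rceil$ independent rounds. ∎

### D. Main Theorem on Lower Bounds

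**Theorem 3.** Let $r\ge1$, $\tau\ge0$, $\varepsilon\le1/6$ and $\varepsilon n_3\ge25$. Put $c=10^{-3}$ and $\Lambda=1+\ln(\varepsilon n_3)/r$. Each of the following holds for some $n_1$ and some $r$-dimensional $\mathcal S$.

1. Every reliable detector using independent uniform samples needs at least $c\,r\varepsilon^{-1}n_3^{r/(r+1)}$ samples.
2. $\mu(\mathcal S)=1$, and every reliable detector using independent samples from any fixed distribution on $[n_1]$ needs at least $c\,r\varepsilon^{-1}(\varepsilon n_3)^{r/(r+1)}$ samples.
3. $\mu(\mathcal S)=1$, and every reliable detector, even an adaptive one, needs at least $c\,r\varepsilon^{-1}(\varepsilon n_3/\Lambda)^{r/(2r+1)}$ tubes in the worst case.

For constant $\delta$, Theorem 1 is therefore sharp up to an absolute constant. So is Theorem 2 when $r\ge\ln(\varepsilon n_3)$, where the answer is $\Theta(r\sqrt{n_3/\varepsilon})$. For smaller $r$ the exponent is determined, but we have not closed the remaining gap of at most $\sqrt\Lambda$.

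*Proof:* A *block* is a subset of $[n_1]$ of size $4r$. A set *fills* a block if it contains more than $r$ of its indices.

**Lemma 6.** Take $n\le n_3/3$ blocks, with each index in at most $d$ of them. There is an $r$-dimensional $\mathcal S$ with $\mu(\mathcal S)\le dn_1/(4rn)$ and the following property. Let $J$ be a random family of at least $\varepsilon n_1/(2r)$ pairwise disjoint blocks among these, chosen independently of the detector. If, on every input in $\mathcal S$, the set read by the detector fills a block of $J$ with probability at most $1/10$, then the detector is not reliable.

**Lemma 7.** Set

$$s=\Big\lfloor\Big(\frac{\varepsilon n_3}{5\Lambda}\Big)^{\frac{r+1}{2r+1}}\Big\rfloor,\quad b=\Big\lfloor\frac s{2\varepsilon}\Big\rfloor,\quad d=\Big\lfloor\frac{n_3}{3b}\Big\rfloor,\quad\rho=\frac{s^{-1/(r+1)}}{200},$$

and let $n_1=4rb$ and $n=db$. Then $s,d\ge1$. There are $d$ partitions of $[n_1]$ into blocks such that every set of at most $\rho n_1$ indices fills fewer than $n/(10s)$ of these $n$ blocks, counted with multiplicity.

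For parts 1 and 2, take an integer $1\le\nu\le1/(6\varepsilon)$. Let $n=\lfloor n_3/3\rfloor\ge n_3/4$ and $n_1=4rn\nu$, and choose $n$ disjoint blocks. Lemma 6 gives $\mu(\mathcal S)\le\nu$.

Let $J$ consist of the $s'=\lceil2\varepsilon\nu n\rceil$ blocks with the smallest sampling probability. Note that $\varepsilon n_1/(2r)\le s'\le3\varepsilon\nu n\le n/2$. If sampling is uniform, or if $\nu=1$, each block of $J$ has probability at most $2/(\nu n)$. So $m$ samples fill a block of $J$ with probability at most

$$s'\Big(\frac{2em}{(r+1)\nu n}\Big)^{r+1}.$$

For $m\le\frac r{80\varepsilon}(\varepsilon\nu n_3)^{r/(r+1)}$, this is at most $(e/10)^{r+1}<1/10$. Taking $\nu=\lfloor1/(6\varepsilon)\rfloor\ge1/(12\varepsilon)$ gives part 1, and taking $\nu=1$ gives part 2.

For part 3, use the blocks of Lemma 7, for which Lemma 6 gives $\mu(\mathcal S)=1$. Choose one of the partitions uniformly, and let $J$ be a uniform choice of $s$ of its blocks. This is allowed because $\varepsilon n_1/(2r)=2\varepsilon b\le s\le b$.

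Each block belongs to $J$ with probability $s/n$. Hence any set of at most $\rho n_1$ indices fills a block of $J$ with probability below $1/10$. Finally, $b\ge s/(4\varepsilon)$ gives

$$\rho n_1\ge\frac{r\,s^{r/(r+1)}}{200\,\varepsilon}\ge\frac r{900\,\varepsilon}\Big(\frac{\varepsilon n_3}\Lambda\Big)^{\frac r{2r+1}}.\qquad∎$$

## IV. HYPOTHESIS TESTING

Let $\mathcal H_0$ be the hypothesis $\mathcal V\in\mathcal S$, and $\mathcal H_1$ the hypothesis that $\mathcal V$ is $(\varepsilon,\tau)$-far. Choose $\Omega$ by Theorem 1 or 2, and let $m$ bound its size.

### A. Testing without Noise

Reject $\mathcal H_0$ when $t(\mathcal V_\Omega)>0$. There are no false alarms, and the detection probability is at least $1-\delta$. Thus the statistic of [1] attains the optimal exponents, and only the choice of tubes has to change.

### B. Testing with Noise

Suppose we observe $\mathcal V+\mathcal N$ on $\Omega$, where $\mathcal N$ has independent centered Gaussian entries of variance $\sigma^2$. Put $\xi=2\sigma\sqrt{n_3\ln(4mn_3/\delta)}$.

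**Corollary 1.** If $\tau\ge2(2r+1)\xi$, the test that rejects when $T((\mathcal V+\mathcal N)_\Omega)>\xi$ has false alarm probability at most $\delta$ and detection probability at least $1-2\delta$.

*Proof:* The real and imaginary parts of each Fourier coefficient of the noise are centered Gaussians of variance at most $n_3\sigma^2$. By a union bound, all observed noise coefficients have modulus at most $\xi$, except with probability $4mn_3e^{-\xi^2/(4n_3\sigma^2)}=\delta$. On that event the noise changes $T$ by at most $\xi$. Since $\eta\ge2\xi$, the claim follows. ∎

A noise tube has norm about $\sigma\sqrt{n_3}$. So $\tau$ needs to exceed the noise level only by a factor of order $r\sqrt{\ln(4mn_3/\delta)}$, regardless of the conditioning of $\mathcal U$.

## V. DETECTION UNDER OTHER TRANSFORMS

The L-product [5] replaces the Fourier matrix by an invertible matrix $M$. Assume that complex conjugation permutes the rows of $M$. This includes every real transform, such as the cosine transform. Define $S_k$, $\mu$ and $T$ from the transformed slices as before, and measure tubes in Definition 4 by $\|\mathbf a\|_L=\|M\mathbf a\|_2/\sqrt{n_3}$. For $\tau=0$ the choice of norm is irrelevant.

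**Theorem 4.** Theorems 1–3 hold for every such L-product, with the same constants.

*Proof:* The transform enters the proofs in three places. Identity (1) now holds by definition. The proof of (2) needs the real part of a tube to have no larger norm than the tube, which holds because conjugation preserves $\|\cdot\|_L$. Finally, Lemma 6 needs $n_3/3$ conjugation orbits of frequencies, all of the same size. If $M$ has fewer than $n_3/3$ real rows, it has more than $n_3/3$ conjugate pairs, so such orbits exist. ∎

## APPENDIX: PROOF OF LEMMAS

**Proof of Lemma 1:** Let $\alpha_b$ be the covering coefficients. The functional $f(z)=z(i)-\sum_{b\in B}\alpha_bz(b)$ vanishes on $S_k$, and $|f(z)|\le(r+1)\max_{j\in B\cup\{i\}}|z(j)|$. Therefore

$$(r+1)\,e_k(B\cup\{i\})\ge|f(v_k)|=|f(v_k-x)|>\tau-r\eta=(r+1)\eta.\qquad∎$$

**Proof of Lemma 2:** We show that a larger sample contains $s$ disjoint small revealing sets, and then thin it. Let $N=\lceil10(2r+1)s/\theta\rceil\le33rs/\theta$, and draw independent uniform indices $i_1,\dots,i_{N+1}$.

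A *witness* is a set of at most $r+1$ labels whose indices form a revealing set. For $A\subset[N+1]$, let $\pi(A)$ be a largest family of at most $s$ disjoint witnesses in $A$, with ties broken by a fixed order. Let $A^\circ$ be the labels of $A$ not used by $\pi(A)$.

For $k\in K$, let $x_k^A$ be the minimum-norm element of $S_k$ that equals $v_k$ on the indices labeled by $\beta_k(A^\circ)$. It exists because these rows are independent. The *core* of $A$ consists of the labels used by $\pi(A)$ or by some $\beta_k(A^\circ)$ with $k\in K$. It has at most $(2r+1)s$ elements.

Now let $A=[N+1]$. Call a label $a$ *exceptional* if

$$|\pi(A\setminus\{a\})|<s\quad\text{and}\quad\big|v_k(i_a)-x_k^{A\setminus\{a\}}(i_a)\big|>\tau\ \text{ for some }k\in K.$$

The index $i_a$ is independent of the others, and $\Delta(K)\ge\theta$. So each label is exceptional with probability at least $\theta\,\mathbb P[|\pi([N])|<s]$.

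Every exceptional label lies in the core. Suppose instead that an exceptional $a$ lies outside it. Deleting $a$ then leaves $\pi$ unchanged, and by (P2) it also leaves the bases and the vectors $x_k^A$ unchanged. By (P1) and Lemma 1, some $\beta_k(A^\circ)\cup\{a\}$ is a witness inside $A^\circ$. This contradicts the maximality of $\pi(A)$, since $|\pi(A)|<s$.

Taking the expected number of exceptional labels gives

$$\mathbb P[|\pi([N])|<s]\le\frac{(2r+1)s}{\theta(N+1)}\le\frac1{10}.$$

Keep each label in $[N]$ independently with probability $s^{-1/(r+1)}$. Disjoint witnesses survive independently, each with probability at least $1/s$. So the kept indices are revealing with probability at least $0.9(1-1/e)$.

By Markov's inequality, more than $m$ labels are kept with probability at most $0.1$. Given the kept labels, their indices are independent and uniform, and if there are at most $m$ they can be padded to $m$ draws. The required probability is therefore at least $0.9(1-1/e)-0.1>2/5$. ∎

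**Proof of Lemma 3:** Draw independent uniform indices $i_a$ for $a\in A=[N+1]$. If the indices labeled by $\beta_k(A\setminus\{a\})$ do not cover $i_a$ at frequency $k$, then $a\in\beta_k(A)$ by (P1) and (P2). This happens for at most $rn_3$ pairs $(a,k)$.

Hence, for some $a$ and some values of the other $N$ indices, the expected number of such $k$ over the draw of $i_a$ is at most $rn_3/(N+1)$. Take those $N$ indices as $R$, and their bases as the $B_k$. ∎

**Proof of Lemma 4:** Represent the indices by disjoint intervals of length $1/n_1$, and view each $F_k$ as a union of intervals. For $k=1,\dots,n_3$ in turn, choose $I_k\subset F_k\setminus\bigcup_{j<k}I_j$ of length $\theta/s$ if possible. Otherwise, let $I_k$ be this whole difference. Let $w_k$ be the length of $I_k$. The $I_k$ are disjoint, which gives (3).

Let $K=\{k:w_k=\theta/s\}$. If $|K|\ge s$, then $\sum_k w_k\ge\theta$. Otherwise, $\bigcup_jI_j$ contains every $F_k$ with $k\notin K$, and the hypothesis again gives $\sum_k w_k\ge\theta$. ∎

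**Proof of Lemma 5:** For $A\subset R$, the probability $\mathbb P[A_0\cup B_k=A]$ equals $p^{-|B_k|}\,\mathbb P[A_0=A]$ if $B_k\subset A$, and is zero otherwise. Averaging over $\kappa$ gives

$$\mathbb P[A_0\cup B_\kappa=A]\le\frac{W(A)}{wp^r}\,\mathbb P[A_0=A].$$

The sum over all $A$ with $W(A)<wp^r/2$ is at most $1/2$. ∎

**Proof of Lemma 6:** *The subspace.* For $h>r$, let $G_h\subset\mathbb C^h$ be spanned by the $r$ vectors

$$\big(e^{2\pi\mathrm{i}jf/h}\big)_{j\in[h]},\qquad f=-\tfrac{r-1}2,\ -\tfrac{r-1}2+1,\ \dots,\ \tfrac{r-1}2.$$

These vectors are orthogonal, so all leverages of $G_h$ equal $r/h$. The space is closed under conjugation, so it has a real basis. By the Vandermonde determinant, its elements take arbitrary values on any $r$ coordinates.

Assign a separate conjugate pair to each block. On that pair, let $S_k$ be a copy of $G_{4r}$ supported on the block. At all other frequencies, let $S_k=G_{n_1}$. Then $\mu(\mathcal S)$ is at most a convex combination of $dn_1/(4rn)$ and $1$. Counting incidences gives $dn_1\ge4rn$, which proves the coherence bound.

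*The signals.* Let $g\in\mathbb R^{4r}$ have entries $g(j)=\cos(\pi(r+1)j/(4r))$. For $x\in G_{4r}$, the difference $g(j)-x(j)$ is a nonzero factor times a polynomial of degree exactly $r+1$ in $e^{2\pi\mathrm ij/(4r)}$. It therefore vanishes in at most $r+1$ coordinates.

So on each set of $r+2$ coordinates, $g$ has positive distance from the restriction of $G_{4r}$. There are finitely many such sets. We can thus fix $\lambda$ so that, for every $x\in G_{4r}$, we have $|\lambda g-x|>\tau\sqrt{n_3}$ in at least $3r-1\ge2r$ coordinates.

Under the law $\mathbb P_0$, the pair assigned to each block carries an independent centered Gaussian vector in $G_{4r}\cap\mathbb R^{4r}$, with variance $\gamma^2$ in every direction. All other slices are zero. This gives a real signal in $\mathcal S$. Under $\mathbb P_1$, we also add $\lambda g$ on the pair of each block in $J$. These blocks are disjoint and $2r|J|\ge\varepsilon n_1$, so by (1) this signal is always $(\varepsilon,\tau)$-far.

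*Indistinguishability.* Fix $J$, and fix a set $Q$ that fills no block of $J$. On the intersection of $Q$ with any block of $J$, the vector $\lambda g$ agrees with a real element of $G_{4r}$. Its effect on $\mathcal V_Q$ is therefore that of a fixed shift of the Gaussian means. The total variation distance between the two laws of $\mathcal V_Q$ tends to zero as $\gamma\to\infty$.

For any detector, adaptive or not, the conditional probability that it reads exactly $Q$ and accepts depends only on $\mathcal V_Q$. There are finitely many pairs $(Q,J)$, so

$$\mathbb P_1[\text{accept}]\ge\sum_Q\mathbb P_0[\text{read exactly }Q\text{ and accept}]\;\mathbb P_J[Q\text{ fills no block of }J]-o(1).$$

For a reliable detector satisfying the hypothesis, the right side is at least $2/3-1/10-o(1)$, while the left side is at most $1/3$. This is a contradiction for large $\gamma$. ∎

**Proof of Lemma 7:** Since $\varepsilon n_3\ge25$, we have $\varepsilon n_3\ge5\Lambda$. Hence $1\le s\le\varepsilon n_3/5$ and $1\le b\le n_3/10$. It follows that $d\ge1$ and $n_3/6\le n\le n_3/3$. Put $u=\lceil n/(10s)\rceil\ge n_3/(60s)$.

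Form the partitions by cutting $d$ independent uniform permutations of $[n_1]$ into consecutive blocks. Fix $Q$ of size $\lfloor\rho n_1\rfloor$. Any $j$ specified positions in these permutations all hold elements of $Q$ with probability at most $\rho^j$. Also $\binom{4r}{r+1}\le11^{r+1}$. So $Q$ fills at least $u$ blocks with probability at most

$$\binom nu(11\rho)^{(r+1)u}\le\Big(10e\,\big(\tfrac{11}{200}\big)^{r+1}\Big)^u\le e^{-(r+1)u}\le\exp\Big(-\frac{rn_3}{60s}\Big).$$

The logarithm of the number of such sets $Q$ is at most

$$\rho n_1\ln\frac e\rho\le\frac{r\,s^{r/(r+1)}}{100\,\varepsilon}\cdot7\Lambda\le\frac{7rn_3}{500\,s}<\frac{rn_3}{60\,s},$$

where we used $n_1\le2rs/\varepsilon$ and $s^{(2r+1)/(r+1)}\le\varepsilon n_3/(5\Lambda)$. By a union bound, there are partitions for which every such $Q$, and hence every smaller set, fills at most $u-1<n/(10s)$ blocks. ∎
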